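# Bias correction and spurious heterogeneity in simulated mixed logit estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simulated log-likelihood of a mixed logit model is biased, and its bias is easily estimated. Subtracting the estimate is known to reduce the number $R$ of draws needed for each of $I$ individuals, provided that no standard deviation vanishes. This paper examines the excluded case, for a correctly specified and regularly identified model with bounded attributes, independent normal coefficients and independent Monte Carlo draws. If a coefficient is not random and $I^{1/5}\ll R\ll I^{1/2}$, the corrected estimator gives it a variance of exact order $(IR)^{-1/3}$, and the likelihood ratio test declares it random with probability tending to one. On multinomial logit data, the uncorrected statistic has a chi-square limit instead. No smooth bias correction of the objective, not even subtraction of the exact bias, gives asymptotic equivalence to maximum likelihood at a zero standard deviation unless $R\gg I^{1/2}$. However, $R\gg I^{1/4}$ suffices if the corrected objective is evaluated at two inflated variances and extrapolated back.

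**Keywords:** Maximum simulated likelihood; Simulation bias; Boundary parameters; Likelihood ratio tests; Mixed logit models

## 1 Introduction

Mixed logit models are usually estimated by maximising a simulated log-likelihood, built from $R$ draws for each of $I$ individuals. The adaptive algorithm of Bastin, Cirillo and Toint [4] selects the number of draws with the help of two quantities, an estimate of the simulation error and an estimate of the simulation bias. Both vanish when the standard deviations of the coefficients do. The convergence theory of [4] sets this multinomial logit limit aside, and its authors report that small standard deviations were difficult to recover. Yet the analyst must decide which coefficients are random, as is done in [4] by means of t-statistics. Since a bias estimate is available at no cost, should it be subtracted before that decision is made?

The existing theory suggests that it should. With independent draws, the simulated estimator is equivalent to the maximum likelihood estimator when $R\gg\sqrt I$, that is when $R/\sqrt I\to\infty$ (Gouriéroux and Monfort [8], Lee [10]; see Chérief-Abdellatif et al. [5] for a recent account). This requirement comes from the bias, which is of order $1/R$. Lee [10] and Kristensen and Salanié [9] relax it by removing the leading term, and Bastin and Cirillo [3] develop the correction for mixed logit. A residual bias of order $1/R^2$ leaves only the condition $R\gg I^{1/4}$. The asymptotic theory of these corrections, however, assumes a nonsingular information matrix, and the information for a standard deviation vanishes at zero.

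For the exact likelihood this singularity is well understood (Self and Liang [12], Rotnitzky et al. [11], Andrews [2]). For the simulated one, the closest work we know is that of Andersen [1]. She shows by experiment that asymmetric draws distort likelihood ratio tests involving standard deviations, and recommends reflecting every draw in all orthants. Chiou and Walker [6] give examples in which simulation conceals a lack of identification. We are not aware of rates or limit laws for this situation, or of a study of bias correction in it.

We show that the correction is harmful there. Informally, on multinomial logit data with one candidate standard deviation $\sigma$, and apart from sampling error, the simulated log-likelihood behaves like

$$
\text{constant}-\frac{H\sigma^4}{2}+\frac{W\sigma}{\sqrt{IR}}-\frac{D\sigma^2}{2R},\qquad W\sim N(0,D).
$$

The last term is the bias. When $R\ll\sqrt I$, it is this term that restrains the noise $W\sigma/\sqrt{IR}$, because the exact likelihood is flat to third order. Removing it lets the noise drive $\sigma$ away from zero.

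Our results concern independent normal coefficients and independent draws, under Assumptions A.1–A.3 below. When the residual bias is negligible, we prove that the corrected estimator is equivalent to maximum likelihood if and only if

$$
R\gg\min\{1/\sigma_{\min}^2,\ \sqrt I\},
$$

where $\sigma_{\min}$ is the smallest true standard deviation. Smaller standard deviations therefore require more draws, although they make the integrals easier. The condition is necessary for every smooth bias correction of the objective, in the sense of Section 2.2. We also derive limit laws at a zero standard deviation, and construct an objective of a different kind for which the condition disappears.

Section 2 sets out the model and decomposes the objective. Section 3 bounds the estimation error from above and below, and Section 4 treats tests for heterogeneity. The modified objective is analysed in Section 5, and Section 6 concludes.

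## 2 The mixed logit model

### 2.1 The problem and its approximations

Individual $i$ faces $J$ alternatives with attributes $x_i=(x_{i1},\dots,x_{iJ})$, $x_{ij}\in\mathbb R^p$, and chooses alternative $j_i$. The first $K$ coefficients are allowed to be random, so that

$$
L_j(x,\beta)=\frac{e^{\beta^Tx_j}}{\sum_l e^{\beta^Tx_l}},\qquad
\beta(\omega,\theta)=\mu+(\sigma_1\omega_1,\dots,\sigma_K\omega_K,0,\dots,0),
$$

where $\theta=(\mu,\sigma)$ and $\omega$ is standard normal in $\mathbb R^K$. The choice probability $P_j(x,\phi)=E_\omega L_j(x,\beta(\omega,\theta))$ depends on $\theta$ only through

$$
\phi=\phi(\theta)=(\mu,v),\qquad v_k=\sigma_k^2 .
$$

We let $\phi$ range over $\Phi=M\times[0,\bar v]^K$, where $M$ is a compact box, and $\theta$ over $\Theta=\{\theta:\phi(\theta)\in\Phi\}$. The signs of the $\sigma_k$ are thus free, as in unconstrained optimisation.

Given draws $\omega_{ir}$, write $L_{ir}(\theta)=L_{j_i}(x_i,\beta(\omega_{ir},\theta))$, $SP_i=R^{-1}\sum_r L_{ir}$ and $P_i(\phi)=P_{j_i}(x_i,\phi)$. The exact and simulated log-likelihoods are

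$$
LL(\phi)=\frac1I\sum_{i=1}^I\ln P_i(\phi),\qquad SLL^R(\theta)=\frac1I\sum_{i=1}^I\ln SP_i(\theta).
$$

The bias estimate of [4, equation (9)] is

$$
\hat B^R(\theta)=-\frac1{2IR}\sum_{i=1}^I\hat V_i(\theta),\qquad
\hat V_i=\frac{R^{-1}\sum_r L_{ir}^2}{SP_i^2}-1. \tag{1}
$$

### 2.2 Assumptions and corrections

All limits are taken as $I\to\infty$. The true parameter may vary with $I$, so that small variances are covered as well as zero ones.

**A.1** The pairs $(x_i,j_i)$ are i.i.d. The attributes are bounded, with a law that does not depend on $I$, and the choices follow the model with parameter $\phi_I=(\mu_I,v_I)\in\Phi$. Moreover $\phi_I\to\phi_0=(\mu_0,v_0)$, where $\mu_0$ is interior to $M$ and $v_{0k}<\bar v$ for all $k$.

**A.2** The draws $\omega_{ir}$ are i.i.d. standard normal and independent of the data, and $R\to\infty$.

**A.3** The parameter $\phi_0$ is identified in $\Phi$, and the Fisher information $\mathcal J$ for $\phi=(\mu,v)$ at $\phi_0$ is positive definite.

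Assumption A.3 is stated in the variances, and is compatible with zero values. It holds, for instance, in a binary model with $\mu_0\ne0$ if the support of the attribute difference contains a neighbourhood of the origin. Indeed, when this difference is $ty$,

$$
P_1=\tfrac12+\tfrac14ta-\tfrac1{48}t^3(a^3+3as)+O(t^5),\qquad a=\mu^Ty,\quad s=\textstyle\sum_k v_ky_k^2 .
$$

The coefficients of $t$ and $t^3$ determine first $\mu$ and then $v$, and their differentials at $\phi_0$ vanish for all $y$ only in the zero direction.

Let $\bar\Phi=M\times[0,\bar v+1]^K$, and let $\bar\Theta$ be the corresponding box for $\theta$. We denote by $\|f\|_n$ the largest absolute value of a derivative of $f$ of order at most $n$, on $\bar\Theta$ or $\bar\Phi$ according to the argument of $f$. Let $E_\omega$ be the expectation over the draws. For a smooth function $f$ of $\theta$ that depends on one individual's data and draws, we write $f=\mathcal O(a_R)$ if

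$$
\big(E_\omega\|f\|_n^q\big)^{1/q}\le C_{n,q}\,a_R\qquad\text{for all } n,q,
$$

with constants independent of the data, $R$ and $I$. By the Leibniz rule and Hölder's inequality, $\mathcal O(a_R)\,\mathcal O(a_R')=\mathcal O(a_Ra'_R)$.

A *corrected objective* is a function

$$
Q(\theta)=SLL^R(\theta)+\frac1I\sum_{i=1}^I c_i(\theta),\qquad c_i(\theta)=c(x_i,j_i,\omega_{i1},\dots,\omega_{iR};\theta),
$$

such that $c_i=\mathcal O(1/R)$ and $E_\omega c_i$ is even in each $\sigma_k$. The function $c$ may depend on $I$, $R$ and even $\phi_I$. Evenness is automatic if $c_i$ is computed from the values $L_{ir}(\theta)$. By Lemma 1 below, the definition covers

$$
Q_\tau=SLL^R-\tau\hat B^R ,
$$

where $\tau=0$ means no correction and $\tau=1$ the usual one. It also covers the split-sample jackknife, and the exact but infeasible correction $c_i=\ln P_i-E_\omega\ln SP_i$.

We denote by $\phi^*=(\mu^*,v^*)$ a maximiser of $LL$ on $\Phi$ and by $\hat\theta$ a maximiser of $Q$ on $\Theta$, with $\hat\phi=\phi(\hat\theta)$. Finally, we set

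$$
S=\{k:v_{0k}=0\},\qquad\theta_0=(\mu_0,\sqrt{v_0}),\qquad\eta=(IR)^{-1/3}.
$$

### 2.3 A decomposition of the objective

We use two elementary tools. First, if $f_1,\dots,f_N$ are independent, centred, smooth random functions on a box, and $q\ge2$ exceeds its dimension, then

$$
E\Big\|N^{-1/2}\sum_r f_r\Big\|_n^q\le C\max_r E\|f_r\|_{n+1}^q. \tag{2}
$$

To see this, bound $\|\cdot\|_n^q$ by the integrals of the $q$-th powers of the derivatives of order at most $n+1$ (Sobolev's inequality), and apply the Marcinkiewicz–Zygmund inequality under the integrals.

Second, a smooth function $f(\theta)$ that is even in each $\sigma_k$ is a smooth function of $\phi$ (Whitney [13]). Indeed,

$$
\partial_{v_k}f=\frac12\int_0^1\partial^2_{\sigma_k}f(\mu,\sigma_1,\dots,t\sigma_k,\dots,\sigma_K)\,dt \tag{3}
$$

is again smooth and even. The norm of order $n$ in $\phi$ is therefore at most the norm of order $2n$ in $\theta$.

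The following expansions are classical at a fixed $\theta$ [8, 10]. We need them together with their derivatives.

**Lemma 1.** *Suppose that A.1 and A.2 hold, and let $\xi_i=SP_i/P_i-1$ and $V_i=\operatorname{Var}_\omega(L_{i1})/P_i^2$. Then*

$$
\xi_i=\mathcal O(R^{-1/2}),\qquad\hat V_i=\mathcal O(1),\qquad\ln SP_i-\ln P_i=\xi_i+\mathcal O(R^{-1}),
$$

$$
E_\omega\ln SP_i-\ln P_i=-\frac{V_i}{2R}+\mathcal O(R^{-2}),\qquad E_\omega\hat V_i=V_i+\mathcal O(R^{-1}).
$$

**Proof.** Since the attributes are bounded, each derivative of $\ln L_j$ in $\beta$ of positive order is bounded. Hence $L_{ir}\ge C^{-1}e^{-C|\omega_{ir}|}$ on $\bar\Theta$, and $\|L_{ir}\|_n\le C_n(1+|\omega_{ir}|)^n$. It follows that $P_i$ and $1/P_i$ are $\mathcal O(1)$, and (2) gives $\xi_i=\mathcal O(R^{-1/2})$.

For $t\in[0,1]$ we have $1+t\xi_i\ge SP_i$, and $1/SP_i\le R^{-1}\sum_r1/L_{ir}$ by convexity. Thus $(1+t\xi_i)^{-1}=\mathcal O(1)$ uniformly in $t$. The statements on $\ln SP_i$ follow from

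$$
\ln(1+\xi_i)=\xi_i-\frac{\xi_i^2}2+\frac{\xi_i^3}3-\xi_i^4\int_0^1\frac{t^3\,dt}{1+t\xi_i},
$$

since $E_\omega\xi_i=0$, $E_\omega\xi_i^2=V_i/R$ and $E_\omega\xi_i^3=R^{-2}E_\omega(L_{i1}/P_i-1)^3$.

Finally, $\zeta_i=R^{-1}\sum_rL_{ir}^2/P_i^2-1-V_i$ is centred, and is $\mathcal O(R^{-1/2})$ by (2). Therefore

$$
\hat V_i=\frac{1+V_i+\zeta_i}{(1+\xi_i)^2}-1=V_i+\zeta_i-2(1+V_i)\xi_i+\mathcal O(R^{-1}),
$$

which proves the statements on $\hat V_i$. □

We can now separate the bias, which is smooth in the variances, from the noise, which is smooth only in the standard deviations.

**Lemma 2.** *Suppose that A.1–A.3 hold. Every corrected objective can be written*

$$
Q(\theta)=LL(\phi)+b(\phi)+(IR)^{-1/2}G(\theta), \tag{4}
$$

*where the following hold for every $n$.*

*(i) The function $b$ is deterministic and $\|b\|_n=O(1/R)$. For $Q=Q_\tau$, we have $\|b+(1-\tau)EV_i/(2R)\|_n=O(R^{-2})$.*

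*(ii) $\|G\|_n=O_P(1)$.*

*(iii) For $k\in S$, $\partial_{\sigma_k}G(\theta_0)=W_{Ik}+o_P(1)$. Given the data and the draw components $\omega_{irl}$, $l\notin S$, the $W_{Ik}$ are independent centred normal variables, whose variances converge in probability to*

$$
D_k=E_{\phi_0}\left[\left(\frac{\partial_{\beta_k}L_{j_1}(x_1,\beta(\omega,\theta_0))}{P_{j_1}(x_1,\phi_0)}\right)^2\right]>0 .
$$

**Proof.** Let $q_i=\ln SP_i+c_i$ and $b=E[q_i-\ln P_i]$. This function is even in each $\sigma_k$, and $q_i-\ln P_i=\xi_i+\mathcal O(1/R)$. Part (i) follows from Lemma 1 and (3). Applying (2) across individuals gives (ii), and also

$$
\Big\|G-\sqrt{R/I}\,\sum_i\xi_i\Big\|_n=O_P(R^{-1/2}).
$$

For $k\in S$ we have $\partial_{\sigma_k}P_i=0$ at $\theta_0$, so we may take

$$
W_{Ik}=\frac1{\sqrt{IR}}\sum_{i,r}\omega_{irk}\,\frac{\partial_{\beta_k}L_{j_i}(x_i,\beta(\omega_{ir},\theta_0))}{P_i(\phi_0)} .
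$$

The fractions are bounded and do not involve the components $\omega_{irk}$, $k\in S$. This gives conditional normality and independence, and the law of large numbers gives the variances. By Jensen's inequality, $D_k$ is at least the diagonal entry of $\mathcal J$ for $\mu_k$, which is positive. □

We call $\rho=\sup_{\bar\Phi}|\nabla b|$ the *residual bias*. It is $O(1/R)$ in general, $O(1/R^2)$ for $Q_1$, and zero for the exact correction.

We also record the usual properties of $LL$. By (3), its derivatives in $\phi$ are bounded by deterministic constants, and

$$
Z_I=\sqrt I\,\nabla LL(\phi_I)\Rightarrow Z\sim N(0,\mathcal J).
$$

By Lemma 2(iii), $(Z_I,W_I)\Rightarrow(Z,W)$, where the $W_k\sim N(0,D_k)$ are independent of each other and of $Z$.

By (2), $LL$ and its derivatives converge uniformly in probability. The limit function has its unique maximum on $\Phi$ at $\phi_0$, with Hessian $-\mathcal J$. Hence $\phi^*$ and $\hat\phi$ converge in probability to $\phi_0$. There are also $\gamma>0$ and a convex neighbourhood $\mathcal N$ of $\phi_0$ in $\Phi$ on which $\nabla^2LL\preceq-2\gamma\,\mathrm{Id}$ with probability tending to one. Taylor's formula then gives $\phi^*-\phi_I=O_P(I^{-1/2})$ and, with probability tending to one,

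$$
LL(\phi)\le LL(\phi^*)-\gamma|\phi-\phi^*|^2\qquad(\phi\in\mathcal N). \tag{5}
$$

The same conclusions hold for maximisation on a face $\{v_k=0,\ k\in T\}$ of $\Phi$, provided that $v_{Ik}=O(I^{-1/2})$ for $k\in T$.

## 3 Accuracy of corrected estimators

### 3.1 An upper bound

**Theorem 1 (Simulation error).** *Suppose that A.1–A.3 hold, and let $v^*_{\min}=\min_kv^*_k$. For every corrected objective,*

$$
|\hat\phi-\phi^*|\le O_P(1)\Big(\rho+\min\big\{\eta,\ (IRv^*_{\min})^{-1/2}\big\}\Big).
$$

**Proof.** Let $d=|\hat\phi-\phi^*|$, and choose $\theta'$ with $\phi(\theta')=\phi^*$ whose standard deviations have the signs of those of $\hat\theta$. Since $\Phi$ is bounded and $|\sqrt s-\sqrt t|\le\min\{|s-t|^{1/2},|s-t|/\sqrt t\}$, we have

$$
|\hat\theta-\theta'|\le C\min\big\{\sqrt d,\ d/\sqrt{v^*_{\min}}\big\}.
$$

From (4) and (5), with probability tending to one,

$$
0\le Q(\hat\theta)-Q(\theta')\le-\gamma d^2+\rho d+C\|G\|_1(IR)^{-1/2}\min\big\{\sqrt d,\ d/\sqrt{v^*_{\min}}\big\}.
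$$

Either $d\le2\rho/\gamma$, or the last term is at least $\gamma d^2/2$. In the second case both $d\le O_P(1)\,\eta$ and $d\le O_P(1)(IRv^*_{\min})^{-1/2}$. □

If $S$ is empty, the bound for $Q_1$ is $R^{-2}+(IR)^{-1/2}$, and we recover the sufficient condition $R\gg I^{1/4}$.

### 3.2 A lower bound for all corrections

The next result applies to every first-order critical point, so it does not depend on the optimisation method.

**Theorem 2 (Absence of accurate critical points).** *Suppose that A.1–A.3 hold and that $k\in S$. Let $\phi^\circ=(\mu^\circ,v^\circ)\in\Phi$ depend on the data only and converge in probability to $\phi_0$, and put*

$$
d^\circ=\min\{v_k^\circ,\ (IRv_k^\circ)^{-1/2}\}.
$$

*There is a constant $C$, independent of the correction, such that for every corrected objective and every $\delta\in(0,\frac12]$,*

$$
\limsup_{I\to\infty}P\big[\text{some }\theta\in\Theta\text{ has }\partial_{\sigma_k}Q(\theta)=0\text{ and }|\phi(\theta)-\phi^\circ|<\delta d^\circ\big]\le C\delta .
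$$

**Proof.** It suffices to treat points with $\sigma_l\ge0$ for $l\notin S$. The finitely many other sign patterns are handled in the same way, with $\theta_0$ reflected.

Let $\theta$ be such a point in the event considered, and let $\phi=\phi(\theta)$. Since $d^\circ\le v_k^\circ=o_P(1)$, we have $\theta-\theta_0=o_P(1)$, uniformly over these points. With $g=\partial_{v_k}(LL+b)$, criticality reads

$$
2\sigma_kg(\phi)+(IR)^{-1/2}\partial_{\sigma_k}G(\theta)=0 .
$$

By Lemma 2, this implies

$$
|W_{Ik}|=2(IRv_k)^{1/2}|g(\phi)|+o_P(1). \tag{6}
$$

Because $\|b\|_2\to0$, the function $g$ has, for large $I$, a Lipschitz constant $C_1>0$ that does not depend on the correction. The definition of $d^\circ$ gives

$$
|v_k/v_k^\circ-1|\le\delta,\qquad(IRv_k^\circ)^{1/2}|g(\phi)-g(\phi^\circ)|\le C_1\delta .
$$

Set $y=2(IRv_k^\circ)^{1/2}|g(\phi^\circ)|$. As $2\sqrt{1+\delta}<3$, equation (6) implies, outside an event of vanishing probability,

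$$
\big||W_{Ik}|-y\big|\le\delta(y+3C_1).
$$

This confines $|W_{Ik}|$ to an interval of length $2\delta(y+3C_1)$ lying to the right of $(y-3C_1)/2$. The interval depends on the data only. By Lemma 2(iii), with probability tending to one the conditional density of $|W_{Ik}|$ at $t$ is at most $C_2e^{-t^2/(4D_k)}$. The conditional probability of the interval is then at most

$$
2C_2\,\delta\,(y+3C_1)\exp\left(-\frac{(y-3C_1)_+^2}{16D_k}\right),
$$

which is bounded by a constant times $\delta$, uniformly in $y\ge0$. □

A maximiser within distance $\delta d^\circ$ of $\phi^\circ$ has $\sigma_k=o_P(1)$, and so is critical in $\sigma_k$ with probability tending to one. In particular, taking $\phi^\circ=\phi_I$ with $v_{Ik}=\eta$ gives $d^\circ=\eta$ and

$$
\limsup_{I\to\infty} P\big[|\hat\phi-\phi_I|<\delta\eta\big]\le C\delta .
$$

On the other hand, when $I^{1/5}\le R\le I^{1/2}$, Theorem 1 shows that $Q_1$ achieves $\hat\phi-\phi_I=O_P(\eta)$ along every sequence allowed by A.1. In that range, $(IR)^{-1/3}$ is therefore the best worst-case rate among corrected objectives near a zero variance, and higher-order corrections cannot improve on (1).

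**Corollary 1 (Required number of draws).** *Suppose that A.1–A.3 hold. For every corrected objective, the condition*

$$
R\,\max\big\{\min_kv_{Ik},\ I^{-1/2}\big\}\to\infty \tag{7}
$$

*is necessary for $\sqrt I(\hat\phi-\phi^*)\to0$ in probability. If $\rho=o(I^{-1/2})$, it is also sufficient.*

**Proof.** For sufficiency, we may pass to a subsequence along which $\sqrt I\min_kv_{Ik}$ either diverges or is bounded. In the first case $v^*_{\min}/\min_kv_{Ik}\to1$ in probability, so (7) gives $(IRv^*_{\min})^{-1/2}=o_P(I^{-1/2})$. In the second, (7) gives $R\gg\sqrt I$, so $\eta=o(I^{-1/2})$. Theorem 1 concludes in both cases.

For necessity, suppose that $Ra_I$ is bounded along a subsequence, where $a_I=\max\{v_{Ik},I^{-1/2}\}$ for some fixed $k$. Then $k\in S$. Let $\mathcal E_I$ be the event that all variance coordinates of $\mathcal J^{-1}Z_I$ lie in $[2,3]$. Its probability tends to some $p_0>0$. Uniformly over bounded feasible $z$,

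$$
I\,[LL(\phi_I+z/\sqrt I)-LL(\phi_I)]=Z_I^Tz-\tfrac12z^T\mathcal Jz+o_P(1).
$$

On $\mathcal E_I$, outside an event of vanishing probability, the unconstrained maximiser of this quadratic is feasible. There we have $\sqrt I(\phi^*-\phi_I)=\mathcal J^{-1}Z_I+o_P(1)$, and hence $a_I\le v_k^*\le5a_I$.

With $\phi^\circ=\phi^*$, this gives $d^\circ\ge c_0I^{-1/2}$ for some $c_0>0$. Choosing $\delta$ in Theorem 2 so that $C\delta<p_0/2$, we obtain $\liminf P[|\hat\phi-\phi^*|\ge c_0\delta I^{-1/2}]\ge p_0/2$ along the subsequence. □

## 4 Testing for heterogeneity

In this section $\phi_I=\phi_0$, the set $S$ is not empty, and we test the true hypothesis $\sigma_S=0$. We restrict $\hat\theta$ to $\Theta^+=\{\theta\in\Theta:\sigma_l\ge0,\ l\notin S\}$ and define

$$
LR=2I\Big(\max_{\Theta^+}Q-\max_{\Theta^+,\ \sigma_S=0}Q\Big).
$$

The results are the same for each of the other sign patterns. The statistic computed on all of $\Theta$ lies between the smallest and largest of those for the separate patterns, so the orders of magnitude below hold on $\Theta$ as well.

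### 4.1 The corrected test

Split $\phi$ into $v_S$ and the remaining coordinates $\nu$, and put

$$
H=\mathcal J_{SS}-\mathcal J_{S\nu}\mathcal J_{\nu\nu}^{-1}\mathcal J_{\nu S},\qquad
Y=Z_S-\mathcal J_{S\nu}\mathcal J_{\nu\nu}^{-1}Z_\nu\sim N(0,H).
$$

**Theorem 3 (Spurious heterogeneity).** *Suppose that A.1–A.3 hold with $\phi_I=\phi_0$ and $S\ne\emptyset$, that $\rho=o(\eta)$, and that $\lambda_I=(R/\sqrt I)^{1/3}\to\lambda\in[0,\infty)$. Almost surely, the function*

$$
F(u)=\sum_{k\in S}|W_k|\sqrt{u_k}+\lambda Y^Tu-\tfrac12u^THu,\qquad u\in[0,\infty)^S,
$$

*has a unique maximiser $\hat u$, all its coordinates are positive, and $F(\hat u)>0$. Moreover,*

$$
\big(\hat v_S/\eta,\ \lambda_I^2\,LR\big)\Rightarrow\big(\hat u,\ 2F(\hat u)\big).
$$

*If $\lambda=0$, then $LR\to\infty$ in probability and*

$$
\hat\nu-\nu_0=-\mathcal J_{\nu\nu}^{-1}\mathcal J_{\nu S}\,\hat v_S+o_P(\eta). \tag{8}
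$$

**Proof.** The function $F$ is strongly concave and $F(0)=0$. Since $W_k\ne0$ almost surely, its slope in $u_k$ is $+\infty$ wherever $u_k=0$. This proves the first assertion.

Note that $I^{-1/2}=\lambda_I\eta$ and $(IR)^{-1/2}=\eta^{3/2}$. The proof of Theorem 1, applied on $\Theta^+$ and on its subset $\sigma_S=0$, shows that both maximisers have $\phi-\phi_0=O_P(\eta)$.

Write $\phi=\phi_0+\eta z$ with $z=(w,u)$, where $w$ corresponds to $\nu$. For $k\in S$ we then have $\sigma_k=e_k\sqrt{\eta u_k}$ with $e_k=\pm1$, while the other coordinates of $\theta-\theta_0$ are $O(\eta)$. Lemma 2 gives, uniformly for bounded $z$,

$$
G(\theta)-G(\theta_0)=\sqrt\eta\,\Big(\sum_{k\in S}e_kW_{Ik}\sqrt{u_k}+o_P(1)\Big),
$$

and $b(\phi)-b(\phi_0)=O(\rho\eta)=o(\eta^2)$. Expanding $LL$ and maximising over the signs, we find

$$
\max_e\frac{Q(\theta)-Q(\theta_0)}{\eta^2}=\lambda_IZ_I^Tz-\tfrac12z^T\mathcal Jz+\sum_{k\in S}|W_{Ik}|\sqrt{u_k}+o_P(1). \tag{9}
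$$

The explicit function on the right is strongly concave in $z$. Its maximiser and maximum, with or without the constraint $u=0$, are continuous in $(\lambda_IZ_I,W_I)$. By tightness and uniformity, they differ by $o_P(1)$ from those of the left-hand side. The continuous mapping theorem therefore applies.

In the limit, the best $w$ for a given $u$ is $\mathcal J_{\nu\nu}^{-1}(\lambda Z_\nu-\mathcal J_{\nu S}u)$, and the resulting value is

$$
\tfrac12\lambda^2Z_\nu^T\mathcal J_{\nu\nu}^{-1}Z_\nu+F(u).
$$

The remaining assertions follow, because $I\eta^2=\lambda_I^{-2}$. □

For $Q_1$, the hypothesis $\rho=o(\eta)$ holds as soon as $R\gg I^{1/5}$. The divergence thus occurs throughout the range $I^{1/4}\ll R\ll I^{1/2}$ in which the correction is meant to be useful. For the exact correction it occurs whenever $1\ll R\ll\sqrt I$. By (8), the error also spreads to the other parameters unless they are orthogonal to $v_S$.

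For a single coefficient the limits are explicit, and we can describe the t-statistics too. With $q_i=\ln SP_i+c_i$, let

$$
A=-\nabla^2_{\theta\theta}Q(\hat\theta),\qquad\Omega=\frac1I\sum_i\nabla_\theta q_i(\hat\theta)\nabla_\theta q_i(\hat\theta)^T .
$$

We denote by $t_{\rm H}$ and $t_{\rm R}$ the t-statistics of $\hat\sigma_k$ based on the covariance estimates $A^{-1}/I$ and $A^{-1}\Omega A^{-1}/I$.

**Corollary 2.** *In Theorem 3, let $S=\{k\}$ and $\lambda=0$, and let $U$ be standard normal. Then*

$$
(IR)^{1/3}\hat v_k\Rightarrow\left(\frac{D_kU^2}{4H^2}\right)^{1/3},\qquad
\left(\frac{R^2}{I}\right)^{1/3}LR\Rightarrow3\left(\frac{D_k^2U^4}{16H}\right)^{1/3}.
$$

*Furthermore, $t_{\rm H}^2/LR\to2$ in probability, and $t_{\rm R}^2\Rightarrow9\chi_1^2$.*

**Proof.** Maximising $F$ gives $\hat u^3=W_k^2/(4H^2)$ and $2F(\hat u)=3H\hat u^2$. This yields the first two limits, and $LR=3HI\hat v_k^2\,(1+o_P(1))$.

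Next, $\nabla(LL+b)(\hat\phi)=-\mathcal J(\hat\phi-\phi_0)+o_P(\eta)$. By (8), its $v_k$ component is $-H\hat v_k+o_P(\eta)$. Let $\Gamma$ be the Jacobian of $\nu$ with respect to the corresponding coordinates of $\theta$ at $\theta_0$, which is diagonal and invertible. Differentiating (4) twice gives

$$
\begin{aligned}
A_{SS}&=(2H+4\mathcal J_{SS})\hat v_k+o_P(\eta),\\
A_{\nu S}&=2\hat\sigma_k\Gamma\mathcal J_{\nu S}+o_P(\sqrt\eta),\\
A_{\nu\nu}&=\Gamma\mathcal J_{\nu\nu}\Gamma+o_P(1).
\end{aligned}
$$

The Schur complement $\alpha=A_{SS}-A_{S\nu}A_{\nu\nu}^{-1}A_{\nu S}$ is thus $6H\hat v_k(1+o_P(1))$. Hence $t_{\rm H}^2=I\hat v_k\alpha=2LR\,(1+o_P(1))$.

The column of $A^{-1}$ for $\sigma_k$ is $a/\alpha$, where $a$ has $\sigma_k$ coordinate one and other coordinates $O_P(\sqrt\eta)$. Recall that $q_i=\ln P_i+\xi_i+\mathcal O(1/R)$, that $|\partial_{\sigma_k}\ln P_i|\le C|\sigma_k|$, and that $R\eta=\lambda_I^2\to0$. Lemma 1 and $\hat\theta\to\theta_0$ then give

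$$
\frac RI\sum_i\big(a^T\nabla_\theta q_i(\hat\theta)-\partial_{\sigma_k}\xi_i(\theta_0)\big)^2=o_P(1).
$$

The variables $R(\partial_{\sigma_k}\xi_i(\theta_0))^2$ are i.i.d. with mean $D_k$ and bounded variance, so $R\,a^T\Omega a\to D_k$ in probability. Consequently

$$
t_{\rm R}^2=\frac{I\hat v_k\alpha^2}{a^T\Omega a}\Rightarrow\frac{36H^2\hat u^3}{D_k}=\frac{9W_k^2}{D_k}.\qquad\square
$$

Even the robust t-test, used at the nominal 5% level, therefore rejects with limiting probability $P[3|U|>1.96]\approx0.51$.

### 4.2 The effect of keeping some bias

On multinomial logit data, any fixed positive fraction of the bias is enough to prevent the divergence.

**Theorem 4 (Partial correction).** *Suppose that A.1–A.3 hold with $\phi_I=\phi_0=(\mu_0,0)$, that $R\ll\sqrt I$, and that $Q=Q_\tau$ for a fixed $\tau<1$. Then $\hat\mu-\mu_0=O_P(I^{-1/2})$,*

$$
\sqrt{I/R}\;\hat\sigma_k\Rightarrow\frac{W_k}{(1-\tau)D_k}\qquad\text{and}\qquad LR\Rightarrow\frac{\chi_K^2}{1-\tau}.
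$$

**Proof.** Simulation is exact at $\sigma=0$, so $b(\mu,0)=G(\mu,0)=0$. Since $\operatorname{Var}_\omega(L_{i1})=\sum_kv_k(\partial_{\beta_k}L_{j_i}(x_i,\mu))^2+o(|v|)$, we have $\partial_{v_k}EV_i=D_k$ at $\phi_0$. By Lemma 2, uniformly on shrinking neighbourhoods of $\theta_0$,

$$
b(\phi)=-\frac{1-\tau}{2R}\sum_k(D_k+o(1))v_k,\qquad G(\theta)=\sum_k(W_{Ik}+o_P(1))\sigma_k .
$$

Let $\phi'=(\mu',0)$ be the multinomial logit estimator. With probability tending to one $\nabla_\mu LL(\phi')=0$, while $\nabla_vLL(\phi')=O_P(I^{-1/2})=o_P(1/R)$. Writing $\sigma=\sqrt{R/I}\,s$ and expanding $LL$ at $\phi'$, we obtain

$$
I[Q(\theta)-LL(\phi')]=\sum_k\Big\{(W_{Ik}+o_P(1))s_k-\frac{1-\tau}2(D_k+o_P(1))s_k^2\Big\}-\Delta,
$$

where $\gamma I|\phi-\phi'|^2\le\Delta\le CI|\phi-\phi'|^2$.

At $\hat\theta$ the left-hand side equals $LR/2\ge0$. Hence $\hat s$ and $\Delta$ are $O_P(1)$ there, which gives the rate of $\hat\mu$ and

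$$
LR\le\sum_k\frac{W_{Ik}^2}{(1-\tau)D_k}+o_P(1).
$$

At the point $\mu=\mu'$, $s_k=W_{Ik}/((1-\tau)D_k)$, we have $\Delta=O_P(R^2/I)=o_P(1)$, which gives the reverse inequality. By strong concavity of the quadratic, $\hat s$ is then within $o_P(1)$ of this value of $s$. □

For multinomial logit data and $I^{1/5}\ll R\ll I^{1/2}$, Table 1 compares the two objectives computed from the same draws. In neither case does $\hat\sigma$ vanish exactly, which agrees with the observation in [4] that the estimated simulation error stayed positive on such models.

| Objective | Order of $\hat v_k$ | Likelihood ratio statistic |
|---|---|---|
| $SLL^R$ | $R/I\ll I^{-1/2}$ | converges to $\chi^2_K$ |
| $SLL^R-\hat B^R$ | $(IR)^{-1/3}\gg I^{-1/2}$ | diverges like $(I/R^2)^{1/3}$ |

Table 1: Effect of the correction when no coefficient is random

### 4.3 Size of the effect when $R$ is proportional to $\sqrt I$

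Take $S=\{k\}$ and $\lambda>0$ in Theorem 3, and substitute $u=\lambda s/\sqrt H$. With independent standard normal $U$ and $U'$, we obtain

$$
LR\Rightarrow\max_{s\ge0}\big\{2U's-s^2+2|U|\sqrt{\kappa s}\big\},\qquad\kappa=\frac{D_k}{\sqrt H}\lim\frac{\sqrt I}R .
$$

The exact likelihood corresponds to $\kappa=0$, with 5% critical value $z^2$, $z=1.645$ [12]. Choosing $s=z$ shows that the limit exceeds $z^2$ whenever $U'+\sqrt{\kappa/z}\,|U|>z$. This event is the union of the two events $U'\pm\sqrt{\kappa/z}\,U>z$, whose intersection implies $U'>z$. The limiting size is therefore at least

$$
2\,P\big[U>z/\sqrt{1+\kappa/z}\,\big]-0.05. \tag{10}
$$

As an example, consider a binary model with one attribute difference, equal to 1 or 2 with equal probabilities. Let $\mu_0=\ln2$ and $v_0=0$, with $\Phi$ small enough for identification. Direct calculation gives $D_1=97/225$ and $H=338/21825$, so $D_1/\sqrt H\approx3.46$. The bound (10) exceeds 0.29 for $R\sim\sqrt I$, and still exceeds 0.11 for $R\sim5\sqrt I$.

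## 5 An extrapolated objective function

The difficulty comes from the terms $W_{Ik}\sqrt{v_k}$, whose slope is infinite at zero. The fully antithetic draws of Andersen [1] remove them, at the cost of $2^K$ evaluations per independent draw. For the larger model of [4], this factor is 128.

We instead evaluate $Q$ away from zero and use the smoothness of $LL$ in $v$ to return. The idea of adding variance and extrapolating back is borrowed from the method of Cook and Stefanski [7] for measurement errors.

**Algorithm 1: Estimation by variance extrapolation**

**Step 0. Initialisation.** Choose a corrected objective $Q$ and an integer $m\ge1$. Generate the draws and set $h=(IR)^{-1/(2m+1)}$.

**Step 1. Objective definition.** Using the same draws in every term, define

$$
\tilde Q(\mu,v)=\sum_{l=1}^m(-1)^{l-1}\binom ml\,Q\big(\mu,\sqrt{v_1+lh},\dots,\sqrt{v_K+lh}\big).
$$

**Step 2. Maximisation.** Return a maximiser $\tilde\phi$ of $\tilde Q$ on $\Phi$.

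The function $\tilde Q$ is smooth on the closed box $\Phi$, so a bound-constrained trust-region method can be applied to it. It costs $m$ evaluations of $Q$, whatever the value of $K$. The case of main interest is

$$
\tilde Q(\mu,v)=2Q_1(\mu,\sqrt{v+h})-Q_1(\mu,\sqrt{v+2h}),\qquad h=(IR)^{-1/5}. \tag{11}
$$

**Theorem 5 (Equivalence to maximum likelihood).** *Suppose that A.1–A.3 hold, fix $m$, and let $\Lambda=\rho+(IR)^{-m/(2m+1)}$. Then*

$$
\tilde\phi-\phi^*=O_P(\Lambda).
$$

*Suppose in addition that $\Lambda=o(I^{-1/2})$, and that $v_{Ik}=O(I^{-1/2})$ for all $k$ in a set $T$. Then the likelihood ratio statistics for $v_T=0$ computed from $\tilde Q$ and from $LL$ differ by $o_P(1)$.*

*For the objective (11), $\Lambda=o(I^{-1/2})$ holds whenever $R\gg I^{1/4}$.*

**Proof.** For large $I$ we have $mh\le1$, so all evaluations take place in $\bar\Theta$. Let $f=\tilde Q-LL$, and substitute (4) into the definition of $\tilde Q$.

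The contribution of $LL$ to $f$ is, up to sign, its $m$-th forward difference with step $h$ in the direction $(0,\mathbf 1)$. This difference and its gradient are $O(h^m)$. The contribution of $b$ is $O(1/R)$, with gradient at most $2^m\rho$. That of $G$ is $O_P((IR)^{-1/2})$, with gradient $O_P((IRh)^{-1/2})$, because the derivative of $\sqrt{v_k+lh}$ is at most $h^{-1/2}/2$. Since $(IRh)^{-1/2}=h^m$, we conclude that

$$
\sup_\Phi|f|=o_P(1),\qquad\Lambda':=\sup_\Phi|\nabla f|=O_P(\Lambda).
$$

The first bound gives $\tilde\phi\to\phi_0$ in probability. With $d=|\tilde\phi-\phi^*|$, inequality (5) then yields

$$
0\le\tilde Q(\tilde\phi)-\tilde Q(\phi^*)\le-\gamma d^2+\Lambda'd .
$$

Hence $d=O_P(\Lambda)$ and $\max_\Phi\tilde Q=\tilde Q(\phi^*)+O_P(\Lambda^2)$.

The same argument applies on the face $v_T=0$, with the restricted maximiser $\phi^*_T$ of $LL$ in place of $\phi^*$. Both $\phi^*$ and $\phi^*_T$ are within $O_P(I^{-1/2})$ of $\phi_I$. The two statistics therefore differ by

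$$
2I\,[f(\phi^*)-f(\phi^*_T)]+O_P(I\Lambda^2)=O_P\big(\sqrt I\Lambda+I\Lambda^2\big)=o_P(1).
$$

Finally, for (11) we have $\Lambda=O(R^{-2}+(IR)^{-2/5})$, and both terms are $o(I^{-1/2})$ when $R\gg I^{1/4}$. □

The theorem covers zero, small and fixed variances alike. With (11) and $R\gg I^{1/4}$, the test has the same limiting size and local power as the exact likelihood ratio test, so the boundary critical values of [2, 12] apply. More generally, a correction with $\rho=O(R^{-m})$ combined with extrapolation of order $m$ requires only $R\gg I^{1/(2m)}$.

## 6 Conclusion

We have studied the bias estimate of Bastin, Cirillo and Toint at and near vanishing standard deviations. Under A.1–A.3, subtracting it when $I^{1/5}\ll R\ll I^{1/2}$ produces variances of order $(IR)^{-1/3}$ for coefficients that have none, and the likelihood ratio test finds them significant. No corrected objective attains asymptotic equivalence to maximum likelihood at such a point without $R\gg\sqrt I$. Extrapolation in the variances restores the requirement $R\gg I^{1/4}$ at twice the cost per evaluation.

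The lower bound concerns critical points of corrected objectives built from independent draws. It does not cover estimating equations, adjustments made after the optimisation, or quasi-Monte Carlo draws. Our results are also asymptotic, and we have not assessed the choice of $h$ in finite samples. Correlated coefficients, where the boundary consists of all singular covariance matrices, are a natural next case to examine.
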